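# Safe Antithetic Sampling: Which Variance Savings Can Be Realized and Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Antithetic sampling correlates the points of a Monte Carlo batch while preserving their marginal law. We call a sampler *safe* if its variance is at most that of independent sampling for every square-integrable function. We determine, up to a universal constant, what safe samplers can achieve on any standard Borel probability space. The normalized variance saved by a safe batch of $m$ points is a nonnegative quadratic form $A$ that vanishes on constants and satisfies $A(f)\le\min\{\|f\|_2^2,(m-1)\|f\|_1^2\}$. Conversely, for every such form and every $0<\varepsilon\le1/2$, a batch of $O(m/\varepsilon)$ points saves *exactly* $(1-\varepsilon)A(f)$ on every $f$ at once. This order is optimal in the worst case, and $m$ points suffice to realize a universal fraction of $A$. For integrands of variance at most one, the minimax regret of learning a safe sampler from $n$ i.i.d. training integrands is $\Theta(\min\{1,\sqrt{m/n}\})$, independently of dimension. No dimension-free guarantee is possible against all samplers. For forms of finite rank, we also give a safe sampler that uses $2m$ independent proposals and captures a constant fraction of the saving.

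## 1. Introduction

Monte Carlo estimators remain unbiased when their samples are dependent, provided that each sample has the right law. Antithetic sampling uses this freedom to reduce variance (Hammersley & Morton, 1956). The dependence carries a risk. A mirrored Gaussian pair integrates odd functions perfectly, but doubles the variance of even ones.

Ren, Zhao and Ermon (2019) proved a no-free-lunch theorem for this problem: on a finite uniform space, no antithetic pair has a better worst-case variance ratio than sampling without replacement. They therefore proposed to learn the dependence from training integrands, within a family of correlated Gaussians. This raises two questions. Which variance reductions are available without making any integrand worse? And can they be learned in high dimension?

The first question is difficult because variance depends only on pairs of samples, while the pairs must come from a joint law of the whole batch. Deciding whether such a law exists is the realizability problem of statistical physics. Its general solution involves infinitely many inequalities (Kuna et al., 2011).

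In this paper we show that, for safe samplers, two inequalities suffice up to a universal constant. The saving cannot exceed the variance, and it cannot exceed $m-1$ times the squared mean absolute deviation. Our main result, Theorem 2, realizes any $(1-\varepsilon)$ multiple of a nonnegative quadratic form obeying these bounds, with a batch larger by a factor $O(1/\varepsilon)$. The conclusion is an identity for every integrand. It needs no smoothness, symmetry or bound on the dimension. It also holds for indefinite forms dominated by such a form.

Safe savings are thus described by an explicit convex set, which is defined by semidefinite constraints when the space is finite. We use this set to find the minimax rate for learning safe samplers (Theorem 3), and we give an inexpensive sampler for a learned form of finite rank (Theorem 4). A further consequence is that a negative definite exchangeable pair with density uniformly close to 1 extends to almost as many variables as its maximal correlation permits (Corollary 1).

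## 2. Background

Let $p$ be a probability measure on a standard Borel space $\mathcal X$, and write $p(f)=\int f\,dp$. Norms and inner products of functions refer to $p$. Let $Pf=f-p(f)$. We identify a bounded quadratic form on $L^2(p)$ with its self-adjoint operator, so that $A(f)=\langle f,Af\rangle$.

### 2.1. Related Variance Reduction Techniques

Vector balancing gives samples that integrate prescribed features accurately (Dwivedi & Mackey, 2024; Harshaw et al., 2024; Bansal & Jiang, 2024). The closest general result we know is Theorem 1.6 of Ercan (2026). For a Hilbert-valued feature map $\Phi$ of diameter at most one, it gives $m$ samples with marginals $p$ whose average has variance at most
$$\inf_v\Big\{\frac{2.038}{m^2}|v|^2+\frac{5.569}{m}\operatorname{Var}_p(f-\langle v,\Phi\rangle)\Big\}.$$
This upper bound permits a constant-factor loss outside the features. Our problem is to prescribe the variance of every function exactly.

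Exact prescriptions are studied for point processes. Ambartzumian & Sukiasian (1991) and Kuna et al. (2007) give sufficient conditions, which require the intensity times the absolute integral of the truncated pair correlation to be small. We use a spectral condition instead, and we fix the number of points. Section 6.1 shows the difference. Nakata (2026) gives a convergent hierarchy of necessary conditions for a fixed number of points.

### 2.2. Safe Antithetic Sampling

A *sampler of order* $m\ge2$ is a law $q$ for $(x_1,\dots,x_m)$ with every marginal equal to $p$. Its *saving* is the quadratic form
$$A_q(f)=\operatorname{Var}_p f-m\operatorname{Var}_q\Big[\frac1m\sum_i f(x_i)\Big]=-\frac1m\sum_{i\ne j}\operatorname{Cov}_q(f(x_i),f(x_j)).\tag{1}$$
The sampler is *safe* if $A_q(f)\ge0$ for all $f\in L^2(p)$. The saving of a mixture of samplers is the corresponding mixture of their savings. A random permutation makes a sampler exchangeable without changing its saving.

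The only safe member of the Gaussian family of Ren et al. is independent sampling. Indeed, jointly Gaussian standard vectors with cross-covariances $\Sigma_{ij}$ satisfy $\operatorname{Cov}(|x_i|^2,|x_j|^2)=2\|\Sigma_{ij}\|_F^2$.

### 2.3. The Size of the Free Lunch

For $r>0$, define two convex sets of quadratic forms:
$$\mathcal A_r=\{A:\ A(1)=0,\ \ 0\le A(f)\le\min(\|f\|_2^2,\ r\|f\|_1^2)\text{ for all }f\},$$
$$\mathcal B_r=\{A:\ \text{some }R\in\mathcal A_r\text{ satisfies }|A(f)|\le R(f)\text{ for all }f\}.$$
These forms do not change when a constant is added to $f$. The set $\mathcal B_r$ is symmetric and contains $\mathcal A_r$.

**Theorem 1 (Necessary conditions).** *Every safe sampler $q$ of order $m$ has $A_q\in\mathcal A_{m-1}$. Moreover, every $A\in\mathcal A_r$ has $\operatorname{tr}A\le r$.*

All proofs are in the Appendix. On a space of $N\ge2$ atoms, Theorem 1 forces the worst-case variance ratio of every sampler to be at least $1-(m-1)/(N-1)$. For $m=2$ this is the lower bound of Ren et al. The theorem leaves room for large savings on about $m$ directions. We show next that these can be allocated essentially at will.

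## 3. Block Feedback Antithetics

We draw the batch in blocks. Each block is tilted to cancel a chosen part of the sampling error of the preceding block. Nothing cancels the error of the last block, so we will make that block small.

A linear tilt would give an explicit variance, but could produce negative probabilities. We therefore pass it through
$$\sigma(t)=\frac{8\sin 6t-\sin 12t}{36},\qquad |\sigma|\le\frac14,\qquad \sigma(t)=t+O(t^5).$$

**Definition 1.** *Let $B$ be an operator with a bounded symmetric kernel $b(x,y)$. Let $n_1,\dots,n_L$ be positive integers with sum $m$, where $L\ge2$. Write $\mathcal F_\ell$ for the information in the first $\ell$ blocks, and set $\tau_1=0$. Given $\mathcal F_{\ell-1}$, draw the $n_\ell$ points of block $\ell$ independently from $p_\ell=(1+\tau_\ell)p$, and put*
$$\xi_\ell(f)=\sum_{i\in\text{block }\ell}\big(f(x_i)-p_\ell(f)\big).$$
*For $\ell<L$, define the next tilt by*
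$$s_\ell(y)=\frac{\xi_\ell(b(\cdot,y))}{n_{\ell+1}},\qquad \tau_{\ell+1}=-P\big(\sigma(s_\ell)-\mathbb E[\sigma(s_\ell)\mid\mathcal F_{\ell-1}]\big).$$

**Proposition 1.** *Let $0<\beta\le2$ and $0<r\le\beta m$. Suppose that quadratic forms $B,R$ satisfy $R(1)=0$ and*
$$|B(f)|\le R(f)\le\min(\beta\|f\|_2^2,\ r\|f\|_1^2)\quad\text{for all }f.\tag{2}$$
*Suppose also that $n_\ell\le2n_{\ell+1}$ and $r\le n_{\ell+1}$ for all $\ell<L$. Then:*

1. *$B$ has a bounded symmetric kernel, and Definition 1 gives a sampler $q$ of order $m$.*
2. *With $\lambda=\sum_{\ell=2}^{L-1}n_{\ell-1}/n_\ell$,*
$$A_q=\Big(1-\frac{n_L}{m}\Big)(2B-B^2)+\frac\lambda m B^2(I-B)^2+E,\qquad E\in\eta\,\mathcal B_m,\tag{3}$$
*where, for a universal constant $C_1$,*
$$\eta=\frac{C_1}{m}\Big(\beta^2+(\beta r^2+\beta^2)\sum_{\ell=2}^L\frac1{n_\ell}\Big).$$

The remainder $E$ belongs to a small multiple of the same kind of set as the target. Another sampler can therefore cancel it.

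### 3.1. Parameterizing Safe Savings

**Theorem 2 (Exact realization).** *There are universal constants $c,C>0$ with the following properties.*

1. *For every $(\mathcal X,p)$, every $m\ge2$ and every $A\in\mathcal B_m$, some sampler of order $m$ has saving exactly $cA$.*
2. *Let $r\ge1$, $0<\varepsilon\le1/2$ and $m\ge Cr/\varepsilon$. For every $(\mathcal X,p)$ and every $A\in\mathcal B_r$, some sampler $q$ of order $m$ satisfies*
$$\operatorname{Var}_q\Big[\frac1m\sum_i f(x_i)\Big]=\frac{\operatorname{Var}_p f-(1-\varepsilon)A(f)}{m}\qquad\text{for all }f\in L^2(p).\tag{4}$$
3. *If $r\ge8$, $0<\varepsilon\le1/2$ and $2\le m<r/(32\varepsilon)$, then there are a finite space $(\mathcal X,p)$ and a form $A\in\mathcal A_r$ for which no sampler of order $m$ satisfies (4).*

Together, Theorems 1 and 2 give
$$c\,\mathcal A_{m-1}\ \subseteq\ \{A_q:\ q\text{ is safe of order }m\}\ \subseteq\ \mathcal A_{m-1}.\tag{5}$$

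Several ingredients have precedents. Feedback against accumulated error drives the self-balancing walk of Alweiss et al. (2021). Trigonometric tensor expansions and iterated correction of a remainder appear in proofs of Grothendieck's inequality (Krivine, 1979; Blei, 1987). Part 3 uses the integrality obstruction of Yamada (1961).

## 4. Learning a Safe Antithetic Distribution

We consider the amortized setting of Ren et al. A learner knows $p$, observes i.i.d. integrands $f_1,\dots,f_n$ in full, and is evaluated on a fresh integrand $f$ from the same law. Integrands may be vector-valued, in which case variances and savings are summed over coordinates. We assume $\operatorname{Var}_p f\le1$ almost surely, and write $V(A)=\mathbb E_fA(f)$.

### 4.1. Learning with Safety

**Theorem 3.** *Let $m\ge2$ and $n\ge1$.*

1. *Let $\mathcal C\subseteq\mathcal A_{m-1}$, and let $\hat A$ be a measurable maximizer of $\sum_tA(f_t)$ over $\mathcal C$. Then*
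$$\mathbb E V(\hat A)\ge\sup_{A\in\mathcal C}V(A)-\sqrt{(m-1)/n}.$$
2. *There is a finite space on which every learner that outputs a safe sampler of order $m$ has, for some law of integrands, expected regret at least $\frac1{23}\min\{1,\sqrt{(m-1)/n}\}$ against the best such sampler.*

Taking $\mathcal C$ to be the set of safe savings gives the minimax rate. Approximate maximizers serve equally well, with their tolerance added to the regret.

Taking $\mathcal C=\mathcal A_{m-1}$ gives an explicit optimization problem. On a finite space it is a semidefinite program in the kernel $a$ of $A$, with constraints
$$0\preceq A\preceq I,\qquad A1=0,\qquad a(x,x)\le m-1.$$
Theorem 2 converts its solution into a safe sampler of order $O(m/\varepsilon)$. The expected saving is at least $(1-\varepsilon)\big(V^*-\sqrt{(m-1)/n}\big)$, where $V^*$ is the best value among all safe samplers of order $m$.

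### 4.2. Learning without Safety

**Proposition 2.** *Let $p$ be uniform on $\{\pm1\}^d$. Consider any learner that sees $n\ge1$ integrands and outputs a sampler of order $m$, safe or not. For some law of unit-variance integrands, a fixed antithetic pair has zero variance on all of them, while the learner's expected saving is at most $(m-1)2^{n-d}$.*

The pair has the form $(x,\operatorname{diag}(s)x)$ for a sign vector $s$. The same proof applies to functions of the signs of a standard Gaussian vector, where this pair lies in the closure of the family of Ren et al. Unless the batch is exponentially large, competing with that family therefore requires $\Omega(d)$ training integrands.

## 5. Reducing the Cost of Sampling

The sampler in Theorem 2 is a countable mixture defined through exact integrals, and we make no claim about its running time. A constant fraction of the saving is available from a much simpler procedure.

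Let $\psi:\mathcal X\to\mathbb R^D$ satisfy $|\psi|^2\le m-1$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^D$, and let $F$ be the standard normal distribution function. Start with $Z\sim\gamma$ and repeat the following steps $m$ times.

1. Draw $y,y'$ independently from $p$, and set $v=(\psi(y)-\psi(y'))/(2\sqrt{m-1})$.
2. With probability
$$\pi(Z,v)=\frac{F(-1/2)}{F(-|v|/2)}\min\Big\{1,\frac{\gamma(Z+v)}{\gamma(Z)}\Big\},$$
output $y$ and replace $Z$ by $Z+v$.
3. Otherwise keep $Z$, and output $y$ or $y'$ by a fair coin.

**Theorem 4.** *This procedure is a safe sampler of order $m$. It uses $2m$ draws from $p$, $2m$ evaluations of $\psi$, and $O(mD)$ further real operations. If $\operatorname{Cov}_p\psi\preceq I$, its saving is at least $|\operatorname{Cov}_p(f,\psi)|^2/50$ for every $f\in L^2(p)$.*

Every $A\in\mathcal A_{m-1}$ of finite rank equals $|\operatorname{Cov}_p(\cdot,\psi)|^2$ for such a $\psi$, so the procedure saves at least $A/50$. Walks that preserve a Gaussian law were used for balancing by Liu et al. (2022). Our proof of safety adapts the time-reversal argument of De Masi et al. (1989).

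## 6. Applications

### 6.1. Prescribed Features

Let $\phi_1,\dots,\phi_k$ be centered and orthonormal, with $\sum_i\phi_i^2\le r$ pointwise. The projection $\Pi$ onto their span lies in $\mathcal A_r$. For $m\ge Cr/\varepsilon$, Theorem 2 gives a sampler whose variance is exactly
$$\frac{\varepsilon\|\Pi f\|_2^2+\|Pf-\Pi f\|_2^2}{m}.$$
Variance on the features is multiplied by $\varepsilon$, and variance on their orthogonal complement is unchanged.

For the coordinate functions on $\{\pm1\}^d$, this takes $O(d/\varepsilon)$ points. Here the kernel of $\Pi$ is $\langle x,y\rangle$, whose absolute integral in $y$ is of order $\sqrt d$. A condition bounding that integral by a constant would permit only a saving of order $\Pi/\sqrt d$.

### 6.2. Extending Exchangeable Pairs

The correlation between two of $m$ exchangeable variables is at least $-1/(m-1)$. For weak negative definite dependence, this is nearly the only obstruction to extending a pair.

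**Corollary 1.** *Let $k$ be a positive semidefinite kernel with $\int k(x,y)\,dp(y)=0$ and $k(x,x)\le\kappa\le1/(4C)$ for all $x$. Let $\varrho>0$ be its operator norm on $L^2(p)$. Let $m^*$ be the greatest length of an exchangeable sequence with pair law $(1-k)\,p\otimes p$. Then*
$$\Big\lfloor1+\frac{1-2C\kappa}{\varrho}\Big\rfloor\le m^*\le1+\frac1\varrho.$$

## 7. Conclusion

Up to a universal factor, the savings of safe antithetic samplers are the nonnegative quadratic forms that vanish on constants and obey one $L^2$ bound and one $L^1$ bound. The factor can be raised to $1-\varepsilon$ at the optimal order of cost in batch size. The best safe sampler can also be learned at a rate independent of dimension.

We have not determined the best constant in (5), or an efficient implementation of exact realization. For unsafe samplers, our realizability condition is sufficient but not necessary. Our learning results assume that whole training integrands are observed, and learning from a few evaluations of each is a natural next problem.

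## Appendix

### A. Kernels and Proof of Theorem 1

Every bounded operator from $L^1(p)$ into a separable Hilbert space has the form $f\mapsto\int f\psi\,dp$, where $\psi$ is measurable and $|\psi|$ is bounded by the operator norm. This is the Radon–Nikodym property of Hilbert spaces (Diestel & Uhl, 1977, Chapter III).

Assume (2), and apply this fact to $R^{1/2}$. We obtain
$$R(f)=|Jf|^2,\qquad Jf=\int f\psi\,dp,\qquad |\psi|^2\le r,\qquad p(\psi)=0,\qquad \|J\|^2\le\beta,$$
where $\|J\|$ is the norm on $L^2(p)$. Since $|B(f)|\le|Jf|^2$, there is a self-adjoint contraction $U$ with $B=J^*UJ$. Thus $B1=0$, and $B$ has the kernel $b(x,y)=\langle\psi(x),U\psi(y)\rangle$. It follows that
$$|b|\le r,\qquad \int b(x,y)^2\,dp(x)\le\beta r,\qquad \|Bf\|_2^2\le\beta R(f).\tag{6}$$

For $j\ge1$, put $J_jf=r^{(1-j)/2}\int f\psi^{\otimes j}dp$. Then
$$|J_jf|^2\le\min(\beta\|f\|_2^2,\ r\|f\|_1^2).\tag{7}$$
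The second bound is the triangle inequality. For the first, apply $\|J\|^2\le\beta$ to $f$ times each coordinate of $\psi^{\otimes(j-1)}$, and sum. The operator with kernel $b(x,y)^j$ is $r^{j-1}J_j^*U^{\otimes j}J_j$.

*Proof of Theorem 1.* By (1), $A_q(1)=0$ and $A_q(f)\le\|f\|_2^2$. If $f\ge0$, each covariance in (1) is at least $-p(f)^2$, so $A_q(f)\le(m-1)p(f)^2$. Safety makes $\sqrt{A_q}$ a seminorm. For general $f$, therefore,
$$\sqrt{A_q(f)}\le\sqrt{A_q(f_+)}+\sqrt{A_q(f_-)}\le\sqrt{m-1}\,\|f\|_1.$$
Finally, $A\in\mathcal A_r$ has the form $J^*J$ as above, so $\operatorname{tr}A=p(|\psi|^2)\le r$. ∎

### B. Proof of Proposition 1

We use the kernel from Appendix A. Definition 1 gives $|\tau_\ell|\le1$ and $p(\tau_\ell)=0$, so $p_\ell$ is a probability measure with $p_\ell\le2p$. It also gives $\mathbb E\tau_\ell(y)=0$ for every $y$, so each point has law $p$. This proves part 1.

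**Sizes of forms.** All implicit constants below are universal. Put $N(f)=\min(\|f\|_2^2,m\|f\|_1^2)$. Say that a quadratic form $H$ on centered functions has *size at most* $t$ if some nonnegative quadratic form $G$ satisfies
$$|H(f)|\le G(f)\le tN(f)\quad\text{for all centered }f.$$
Sizes are subadditive. Since $N(Pf)\le4N(f)$, such an $H$ satisfies $H\circ P\in4t\,\mathcal B_m$.

By (6), (7) and $r\le\beta m$,
$$|J_jf|^2\le\beta N(f),\qquad N(Bf)\le\|Bf\|_2^2\le\beta^2N(f).\tag{8}$$
Composition with $B$ therefore multiplies size by at most $\beta^2$. Composition with $I-B$ multiplies it by at most $10$, because $G(f-Bf)\le2G(f)+2G(Bf)$.

**Step 1: a martingale decomposition.** Let $f$ be centered, $g=(I-B)f$, and $\chi(t)=t-\sigma(t)$. For $\ell<L$, define
$$e_\ell(f)=n_{\ell+1}\big(\langle\chi(s_\ell),f\rangle-\mathbb E[\langle\chi(s_\ell),f\rangle\mid\mathcal F_{\ell-1}]\big).$$
We have $n_{\ell+1}\langle s_\ell,f\rangle=\xi_\ell(Bf)$, and this has mean zero given $\mathcal F_{\ell-1}$. Hence
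$$n_{\ell+1}\langle\tau_{\ell+1},f\rangle=-\xi_\ell(Bf)+e_\ell(f).\tag{9}$$
The sum of $f$ over block $\ell$ is $\xi_\ell(f)+n_\ell\langle\tau_\ell,f\rangle$. Consequently
$$\sum_if(x_i)=\sum_{\ell<L}\big(\xi_\ell(g)+e_\ell(f)\big)+\xi_L(f).$$
The $L$ terms are martingale differences, so
$$\operatorname{Var}\sum_if(x_i)=\sum_{\ell<L}\mathbb E\big(\xi_\ell(g)+e_\ell(f)\big)^2+\mathbb E\,\xi_L(f)^2.\tag{10}$$

**Step 2: the nonlinear remainder.** We claim that, for each $\ell<L$, there is a nonnegative form $G_\ell$ of size $O(\beta r^2/n_{\ell+1})$ such that
$$\mathbb E\,e_\ell(f)^2\le G_\ell(f),\qquad |\mathbb E\,\xi_\ell(h)e_\ell(f)|\le G_\ell(h)+G_\ell(f)\tag{11}$$
for all centered $f,h$.

Write $n=n_\ell$, $n'=n_{\ell+1}$ and $\rho=r/n'\le1$. Let $x$ be the first point of block $\ell$. Let $\omega$ consist of the earlier blocks and the other points of this block. Given $\omega$, the point $x$ has law $p_\ell$. We can write
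$$s_\ell(y)=s^0(y)+b(x,y)/n',$$
where $s^0$ depends only on $\omega$.

Given $\mathcal F_{\ell-1}$, the variable $s^0(y)$ is a constant of absolute value at most $\rho$ plus $n-1$ independent centered terms, each bounded by $2\rho$. By (6), their total variance is at most $2n\beta r/n'^2\le8\rho$. Rosenthal's inequality gives $\mathbb E|s^0(y)|^8=O(\rho^4)$, uniformly in $y$.

The function $\chi$ is entire, and its derivatives of orders $0$ through $4$ vanish at zero. For $j\ge5$ we have $|\chi^{(j)}|\le12^j$ on the real line. Hence $|\chi^{(j)}(t)|\le12^{j+4}|t|^{(5-j)_+}$ for all $j\ge1$. The random functions $v_j=\rho^{j-3}\chi^{(j)}(s^0)$ therefore satisfy
$$\sup_y\mathbb E\,v_j(y)^2=O\big(144^j\rho^{\,2j-6+(5-j)_+}\big)=O(144^j).\tag{12}$$

Expand $\chi$ around $s^0(y)$. The series converges uniformly and gives
$$n'\langle\chi(s_\ell),f\rangle=n'\langle\chi(s^0),f\rangle+\Delta(x),\qquad \Delta=\rho^2\sum_{j\ge1}\frac1{j!}J_j^*U^{\otimes j}J_j(v_jf).$$
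Put $\tilde h=(1+\tau_\ell)(h-p_\ell(h))$, and define the nonnegative forms
$$G'(f)=\sum_{j\ge1}\frac{\mathbb E|J_j(v_jf)|^2}{j!},\qquad G''(h)=\sum_{j\ge1}\frac{\mathbb E|J_j\tilde h|^2}{j!}.$$
For $a\in\{1,2\}$, Minkowski's inequality gives $\mathbb E\|v_jf\|_a^2\le\sup_y\mathbb E v_j(y)^2\,\|f\|_a^2$. Also $\|\tilde h\|_a\le6\|h\|_a$. By (8) and (12), both $G'$ and $G''$ have size $O(\beta)$.

The points of the block are exchangeable, and $h(x)-p_\ell(h)$ has mean zero given $\omega$. Thus
$$|\mathbb E\,\xi_\ell(h)e_\ell(f)|=n\,|\mathbb E\langle\tilde h,\Delta\rangle|\le\tfrac12n\rho^2\big(G''(h)+G'(f)\big).$$
Next apply the Efron–Stein inequality given $\mathcal F_{\ell-1}$, followed by Cauchy–Schwarz in $j$. Since $\|J_j\|^2\le2$ and $\sum_{j\ge1}1/j!\le2$,
$$\mathbb E\,e_\ell(f)^2\le n\,\mathbb E\operatorname{Var}(\Delta(x)\mid\omega)\le2n\,\mathbb E\|\Delta\|_2^2\le8n\rho^4G'(f).$$
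As $n\rho^2\le2r^2/n'$, the form $G_\ell=8n\rho^2(G'+G'')$ proves the claim.

**Step 3: the linear terms.** For centered $h$, the identity $\mathbb Ep_\ell=p$ gives
$$\mathbb E\,\xi_\ell(h)^2=n_\ell\|h\|_2^2-T_\ell(h),\qquad T_\ell(h)=n_\ell\,\mathbb E\langle\tau_\ell,h\rangle^2\ge0.\tag{13}$$
Here $T_1=0$, and by (9),
$$T_{\ell+1}(h)=\frac1{n_{\ell+1}}\mathbb E\big(\xi_\ell(Bh)-e_\ell(h)\big)^2.\tag{14}$$
This is at most $4\|Bh\|_2^2+2G_\ell(h)/n_{\ell+1}$. Hence $T_{\ell+1}$ has size $O(\beta^2+\beta r^2/n_{\ell+1}^2)$, which is $O(1)$.

Now expand the square in (14), using (11) and (13). Since $h\mapsto T_\ell(Bh)$ has size $O(\beta^2)$, the form
$$T_{\ell+1}(h)-\frac{n_\ell}{n_{\ell+1}}\|Bh\|_2^2\quad\text{has size}\quad O\Big(\frac{\beta^2+\beta r^2}{n_{\ell+1}}\Big).\tag{15}$$

Insert (11) and (13) into (10). Apply (15) to $T_\ell(g)$ for $2\le\ell<L$, and place $T_L(f)$ in the remainder. This gives
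$$\operatorname{Var}\sum_if(x_i)=n_L\|f\|_2^2+(m-n_L)\|g\|_2^2-\lambda\|Bg\|_2^2+H(f),$$
where $H$ has size $O\big(\beta^2+(\beta r^2+\beta^2)\sum_{\ell\ge2}1/n_\ell\big)$. Substitution into (1) proves (3), with $E=-(H\circ P)/m$. ∎

### C. Proofs of Theorem 2 and Corollary 1

**Part 1.** Let $A\in\mathcal B_m$ and $0<\delta\le1/3$. Take two blocks, of sizes $n_1=\lceil m/2\rceil$ and $n_2=\lfloor m/2\rfloor\ge m/3$. Put $B=\delta\frac m{2n_1}A$. Proposition 1 applies with $\beta=\delta$, $r=\delta m$ and $\lambda=0$. It gives
$$A_q=\delta A-\frac{n_1}mB^2+E,\qquad E\in O(\delta^2)\,\mathcal B_m.$$
By (6), $B^2\in\delta^2\mathcal B_m$. Fix a sufficiently small universal $\delta$. Then for each $A\in\mathcal B_m$ there are a sampler $q$ and a form $A'\in\mathcal B_m$ with $A_q=\delta(A-A'/2)$.

Starting from $A_0=A$, iterate to obtain samplers $q_j$ and forms $A_j\in\mathcal B_m$ with $A_{q_j}=\delta(A_j-A_{j+1}/2)$. The mixture $\sum_{j\ge0}2^{-j-1}q_j$ has saving
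$$\delta\sum_{j\ge0}\big(2^{-j-1}A_j-2^{-j-2}A_{j+1}\big)=\frac\delta2A.$$
The series converges because $\|A_j\|\le1$. Take $c=\delta/2$.

**Part 2.** Let $C\ge32$, and let $|A(f)|\le R(f)$ with $R\in\mathcal A_r$. Set $n_L=\lfloor\varepsilon m/2\rfloor\ge8r$. Going backwards, take block sizes $n_L,2n_L,4n_L,\dots$ until their sum reaches $m$, shortening $n_1$ if necessary. Then
$$\sum_{\ell\ge2}\frac1{n_\ell}\le\frac2{n_L},\qquad \frac\lambda m\le\frac{2(L-2)}m\le\frac2{n_L}\le\frac14.$$
Put
$$\alpha=1-\frac{n_L}m,\qquad \theta=\frac{1-\varepsilon}{1-\varepsilon/2},\qquad H(z)=\alpha(2z-z^2)+\frac\lambda mz^2(1-z)^2.$$
We have $\alpha\ge3/4$ and $\theta\le1-\varepsilon/2\le\alpha$.

We first solve $H(B)=\theta A$. On $[-1,1]$,
$$H(-1)\le-1,\qquad H(1)=\alpha,\qquad |H(z)|\ge\tfrac34|z|,\qquad |H(z)-2\alpha z|\le z^2.$$
For $a\in[-1,1]$, let $z(a)$ be the smallest solution of $H(z)=\theta a$ in $[-1,1]$. It exists by continuity and is a Borel function of $a$. The bounds above give
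$$|z(a)|\le\tfrac43|a|,\qquad \Big|z(a)-\frac{\theta a}{2\alpha}\Big|\le\tfrac32a^2.$$
Since $\|A\|\le1$, the spectral theorem defines $B=z(A)$, and $H(B)=\theta A$. Applying (6) to $A$ gives
$$|B(f)|\le\tfrac12|A(f)|+\tfrac32\|Af\|_2^2\le2R(f).$$

Proposition 1 now applies with $\beta=2$ and with $2r$ in place of $r$. It yields a sampler $q$ with $A_q=\theta A+E$, where $E\in\eta\mathcal B_m$ and
$$\eta\le\frac{C_1}m\Big(4+\frac{2(8r^2+4)}{n_L}\Big)\le\frac{7C_1r}m\le\frac{7C_1\varepsilon}C.$$
Let $t=\varepsilon/2$, and take $C\ge14C_1/c$. Then $-\frac{1-t}tE\in c\,\mathcal B_m$. By part 1, this form is the saving of a sampler $q'$ of order $m$. The mixture $(1-t)q+tq'$ has saving $(1-t)\theta A=(1-\varepsilon)A$.

**Part 3.** Suppose that (4) is achievable at order $m$ on every finite space and for every $A\in\mathcal A_r$. If all atoms have mass at least $1/r$, then $\|f\|_2^2\le r\|f\|_1^2$, so $P\in\mathcal A_r$.

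First take $p$ uniform on $\lfloor r\rfloor$ points and $A=P$. Theorem 1 gives $(1-\varepsilon)(\lfloor r\rfloor-1)\le m-1$, so $m\ge r/2$.

Next let $K=2\lfloor r/8\rfloor$. Then $r/8\le K\le r/4$ and $m\ge2K$. Because $K$ is even, there are $K$ numbers in $\mathbb Z+\frac12$, each within $1$ of $m/K$, whose sum is $m$. Take these to be the numbers $mp(x)$ on a space of $K$ points. Every atom has mass at least $1/(2K)\ge1/r$, so we may again use $A=P$.

The number of samples at $x$ is an integer with mean in $\mathbb Z+\frac12$, so its variance is at least $1/4$. By (4), that variance equals $\varepsilon mp(x)(1-p(x))$. Summing over $x$ gives $K/4\le\varepsilon m$. Hence $m\ge r/(32\varepsilon)$. ∎

*Proof of Corollary 1.* Let $T$ be the operator with kernel $k$. By (1) and polarization, an exchangeable sampler has the required pair law exactly when its saving is $(m-1)T$. Savings are at most $I$, which gives the upper bound.

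For the lower bound, put $\varepsilon=2C\kappa\le1/2$ and $m=\lfloor1+(1-\varepsilon)/\varrho\rfloor$. Since $|k|\le\kappa$, we have $\varrho\le\kappa$ and $T(f)\le\kappa\|f\|_1^2$. Thus $r=2m\kappa\ge1$ and $(m-1)T/(1-\varepsilon)\in\mathcal A_r$. As $m=Cr/\varepsilon$, Theorem 2 applies. Randomly permute the resulting batch. ∎

### D. Proofs for Section 4

*Proof of Theorem 3, part 1.* Let $W_f$ be the operator $Pf\otimes Pf$, summed over the coordinates of $f$. Then $A(f)=\operatorname{tr}(AW_f)$ and $\|W_f\|_{\rm HS}\le\operatorname{tr}W_f\le1$. Put $W=\mathbb EW_f$ and $\hat W=\frac1n\sum_tW_{f_t}$. Independence gives $\mathbb E\|\hat W-W\|_{\rm HS}\le n^{-1/2}$.

By Theorem 1, $\|\hat A\|_{\rm HS}^2\le\operatorname{tr}\hat A\le m-1$. For each fixed $A\in\mathcal C$, therefore,
$$V(A)=\mathbb E\operatorname{tr}(A\hat W)\le\mathbb E\operatorname{tr}(\hat A\hat W)\le\mathbb EV(\hat A)+\sqrt{(m-1)/n}.$$

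*Part 2.* We use Assouad's method. Take $K=\lfloor m/2\rfloor$ disjoint copies of $\{\pm1\}^2$, each uniform with total mass $2/m$. If $m$ is odd, add one atom of mass $1/m$. Let $g_{j0},g_{j1},g_{j2}$ equal $\sqrt{m/2}$ times $1$, the first coordinate, and the second coordinate on copy $j$, and let them vanish elsewhere. These functions are orthonormal.

Let $\delta=\frac12\min\{1,\sqrt{K/n}\}$. For $s\in\{1,2\}^K$, define a law of integrands as follows. Choose $j$ uniformly. Then choose $g_{j0}$, $g_{j,s_j}$ or $g_{j,3-s_j}$ with probabilities $\frac12$, $\frac{1+\delta}4$ and $\frac{1-\delta}4$.

For a safe $q$, put $\tilde A(g)=A_q(g)+p(g)^2$ and $a_{ji}=\tilde A(g_{ji})\in[0,1]$. The added term does not affect regret. Theorem 1 gives $\tilde A(1_{\{x\}})\le mp(x)^2$. Taking the trace over functions supported on copy $j$ yields
$$a_{j0}+a_{j1}+a_{j2}\le2.$$

Consider the sampler that independently draws two uniform points in each copy $j$, with opposite values of coordinate $s_j$ and independent values of the other coordinate. It includes the extra atom, if present, and permutes the batch. Within each copy it removes the variance of the constant and of coordinate $s_j$, and leaves the variance of the orthogonal components unchanged. It is therefore safe, with $a_{j0}=a_{j,s_j}=1$ and $a_{j,3-s_j}=0$.

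The regret of $q$ against this sampler is the average over $j$ of
$$\tfrac12(1-a_{j0})+\tfrac{1+\delta}4(1-a_{j,s_j})-\tfrac{1-\delta}4a_{j,3-s_j}\ \ge\ \tfrac\delta2(2-a_{j0}-a_{j,s_j}).$$
The lower bounds for $s_j=1$ and $s_j=2$ are nonnegative and sum to at least $\delta/2$.

If two vectors $s$ differ in one coordinate, their training laws have relative entropy $\frac{n\delta}{2K}\log\frac{1+\delta}{1-\delta}\le2n\delta^2/K$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over $s$ gives expected regret at least $\delta/8$. Since $K\ge(m-1)/2$, the claim follows. ∎

*Proof of Proposition 2.* Choose $s$ uniformly from $\{\pm1\}^d\setminus\{(1,\dots,1)\}$. Given $s$, let $f(x)=\prod_{i\in S}x_i$, where $S$ is uniform among the sets for which $f(s)=-1$. Each such $f$ is centered, has variance one, and satisfies $f(x)+f(\operatorname{diag}(s)x)=0$. Orthogonality of characters gives
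$$\mathbb E_f[f(x)f(x')]=1\{x'=x\}-1\{x'=\operatorname{diag}(s)x\}.$$
The training data impose $n$ linear equations on $s$ over $\mathbb F_2$. The posterior of $s$ is therefore uniform on at least $2^{d-n}$ vectors. So any two samples $x,x'$ in the learner's batch satisfy $x'=\operatorname{diag}(s)x$ with probability at most $2^{n-d}$. By (1), the expected saving averaged over $s$ is at most $(m-1)2^{n-d}$. The same bound then holds for some $s$. ∎

### E. Proof of Theorem 4

We have $|v|\le1$, so $\pi(z,v)\le1$. Put $\alpha=2F(-1/2)\in(0.617,0.618)$. Then
$$\gamma(z)\pi(z,v)=\gamma(z+v)\pi(z+v,-v),\qquad \int\pi(z,v)\gamma(z)\,dz=\alpha.\tag{16}$$
The second identity follows from $\int\min\{\gamma(z),\gamma(z+v)\}\,dz=2F(-|v|/2)$. Since $v$ has a symmetric law, the states $Z_0,\dots,Z_m$ form a stationary reversible chain. Let $Q$ be its transition operator on $L^2(\gamma)$.

Let $f$ be centered. At step $t$, write
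$$u_t=\tfrac12(f(y_t)+f(y_t')),\qquad d_t=\tfrac12(f(y_t)-f(y_t')),\qquad f(x_t)=u_t+w_t,$$
so that $w_t=\pm d_t$. Negating $Z_0$ and swapping every proposed pair preserves the joint law and every acceptance decision. It fixes each $u_t$ and negates each $w_t$. Thus $\mathbb Ew_t=0$, which shows that $x_t\sim p$. It also follows that $\mathbb Eu_sw_t=0$ for all $s,t$. The $u_t$ are independent and centered, so
$$A_q(f)=-\frac2m\sum_{s<t}\mathbb E\,w_sw_t.$$

Let $h(z)=\mathbb E[d\,\pi(z,v)]$, the expectation being over one proposed pair. Given the past, $w_t$ has mean $h(Z_{t-1})$. Using (16) and then swapping the pair gives, for every $g\in L^2(\gamma)$,
$$\mathbb E[w_sg(Z_s)]=\mathbb E[d\,\pi(Z,v)g(Z+v)]=-\langle h,g\rangle_\gamma.\tag{17}$$
Hence $\mathbb Ew_sw_t=-\langle h,Q^{t-s-1}h\rangle_\gamma$, and
$$A_q(f)=\langle h,S(Q)h\rangle_\gamma,\qquad S(z)=\frac2m\sum_{j=0}^{m-2}(m-1-j)z^j.$$

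Direct summation gives $\frac m2(1-z)S(z)=m-1-\sum_{j=1}^{m-1}z^j$. We also have $S(z)\ge\sum_{j=1}^{m-1}z^j$ on $[-1,1]$. For $z\ge0$ this follows from Chebyshev's sum inequality. For $z<0$ the sum is nonpositive, and the identity then shows $S(z)>0$. Adding the two relations gives
$$S(z)\ge\frac{m-1}{1+\frac m2(1-z)}>0\qquad(-1\le z\le1).\tag{18}$$
This proves safety.

Now assume $\operatorname{Cov}_p\psi\preceq I$. Let $\zeta=\operatorname{Cov}_p(f,\psi)$, which we may take to be nonzero, and let $g(z)=\langle\zeta,z\rangle$. Since $g(Z+v)=g(Z)+\langle\zeta,v\rangle$, equations (16) and (17) give
$$\langle h,g\rangle_\gamma=-\frac\alpha2\mathbb E[d\langle\zeta,v\rangle]=-\frac{\alpha|\zeta|^2}{4\sqrt{m-1}},\qquad \langle g,(I-Q)g\rangle_\gamma=\frac\alpha2\mathbb E\langle\zeta,v\rangle^2\le\frac{\alpha|\zeta|^2}{4(m-1)}.$$
By (18) and Cauchy–Schwarz,
$$A_q(f)\ge\frac{(m-1)\langle h,g\rangle_\gamma^2}{\langle g,(I+\frac m2(I-Q))g\rangle_\gamma}\ge\frac{\alpha^2}{16(1+\alpha/4)}|\zeta|^2\ge\frac{|\zeta|^2}{50}.$$
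The operation count follows from the description of the procedure, counting evaluations of $\exp$ and $F$ as real operations. ∎
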